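\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\tr}{\operatorname{tr}}

\title{The query complexity of black-box model classification\\ under an approximate discriminative factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Properties of a generative model that is available only through an API can be inferred by comparing its responses with those of labeled models.
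The discriminative factorization relates the required number of queries to the rank $r$ of a query-model matrix.
However, its guarantees assume an exact factorization and exact knowledge of the response distributions.
We determine the query complexity when neither is available.
Suppose that the factorization has entrywise error $\eta$, that the classes are at distance $\Delta$, and that there are at most $e^b$ possible models.
With a fixed number $K$ of sampled responses to each random query, the worst-case number of queries grows as
\[
\Theta\big(b^{1/\lceil \Delta^2/2\eta\rceil}\big)
\]
for every non-integer ratio $\Delta^2/2\eta$ and all sufficiently small $\eta$.
When this ratio is large, the dependence on $b$ disappears once $K$ reaches order $\eta/\Delta^4$, and not before. The complexity is then $\Theta(r/\Delta^2)$.
Finally, whenever $\Delta^2>2\eta$, repeating $r+1$ selected queries also removes the dependence on $b$.
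\end{abstract}

\section{Introduction}
An auditor of a proprietary generative model can usually do no more than submit queries and read the responses.
Each response has a cost, and at positive temperature it is only one draw from an unknown distribution.
The auditor must decide how many queries to ask, how often to repeat them, and which ones to use.

Recent work represents black-box models through the distances between their embedded responses and uses these representations for model-level inference \citep{tracking,consistent,statistical}.
Helm, Ohata and Priebe \citep{hop} proposed that the query budget is governed by a low-rank factorization of the matrix of per-query squared distances.
They showed that a random query set suffices for classification once it meets every direction of the factorization.
This result treats the factorization as exact and the response distributions as observed.
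In their real-data experiments, the matrix is only approximately of low rank and almost every query meets the estimated direction.
They leave open a bound that accounts for signal magnitude, and a principled method of query selection.

We give matching upper and lower bounds for approximate factorizations and sampled responses.
Either imperfection alone is harmless, but together they produce a sequence of sharp transitions in the query budget.
Write $\eta$ for the factorization error, $\Delta$ for the distance between the classes, and $b$ for the logarithm of the number of possible models.
We make three contributions:
\begin{enumerate}[itemsep=0pt,topsep=2pt,parsep=2pt]
\item \textbf{The exact exponent of the query complexity.}
With one response per query, $O(b^{1/\kappa})$ random queries suffice whenever $\Delta^2>2(\kappa-1)\eta$, for every integer $\kappa\ge1$.
Conversely, $\Omega(b^{1/\kappa})$ queries can be necessary when $\Delta^2$ is slightly below $2\kappa\eta$, even if $r=1$ and every query separates the classes.
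Both the exponents and the locations of the transitions are therefore sharp for small $\eta$.
\item \textbf{A threshold for replicates.}
When $\Delta^2/\eta$ exceeds a constant, order $\eta/\Delta^4$ responses per query are necessary and sufficient for a budget that does not depend on $b$.
Above this threshold, a nearest-model rule attains the optimal budget $\Theta(r/\Delta^2)$, whatever the dimension of the embedding or of the model family.
Under an exact factorization, one response per query is enough.
\item \textbf{Query selection.}
If $\Delta^2>2\eta$, then $r+1$ queries and $O(r/(\Delta^2-2\eta))$ responses in total suffice.
For $\Delta^2\ge3\eta$ this total is of optimal order among all adaptive auditors.
\end{enumerate}

\subsection{Related work}
\paragraph{Representations of black-box models.}
Consistency and concentration results for response-based representations \citep{consistent,concentration} concern a given collection of models, with a response budget that grows with the collection.
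They support guarantees for inference \citep{statistical} and benchmark prediction \citep{cached}, although the experiments in those two papers use one response per query.
Song et al.\ \citep{song} obtain minimax generation budgets for a different problem, that of testing which of two generators is closer to the data.
The closest work is \citep{hop}, from which we take the setting and the factorization. It gives no lower bounds on the query budget.

\paragraph{Replicates and misspecification.}
Repeated observations can restore identifiability in mixture models \citep{grouped} and improve learning from noisy labels \citep{labelers}.
Small entrywise errors in a linear model are known to be amplified in bandit and reinforcement learning problems \citep{du,lattimore}.
There the observed function itself is nearly linear.
Here only the distances between models are nearly of low rank, and the models may span a space of any dimension.

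\paragraph{Proof techniques.}
The case $\kappa=1$ of our estimation bound is the classical chain-rule argument of Yang and Barron \citep{yangbarron}.
Replacing a parameter by a lossy description is familiar from information-theoretic analyses of bandits \citep{satisficing}, and shrinking a description over several rounds recalls the spread lemma \citep{sunflower}.
Our new step builds each description from simulated replicates of the previous one.
The lower bound nests Shamir's secret sharing scheme \citep{shamir}.
For the nearest-model rule we use offset processes \citep{offset}, an inequality of Maurey \citep{maurey}, and a comparison of trace with rank in the spirit of \citep{thompson}.

\section{Motivation and setting}
Let $\cQ$ be a finite set of queries with distribution $\Pi$, and let $\cX$ be a finite set of responses with $|\cX|=V$.
A \textit{model} $f$ assigns a distribution $P_f(q)$ on $\cX$ to each query.
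Every call to $f$ at $q$ returns an independent draw from $P_f(q)$.
We consider a finite family $\cF$ of models.

The embedding function $g$ maps $\cX$ into a Euclidean space of arbitrary dimension, scaled so that $\|g(x)-g(x')\|\le1$ for all $x,x'$.
The \textit{profile} of $f$ is the function $\mu_f(q)=\EE_{x\sim P_f(q)}\,g(x)$, and the \textit{query-model matrix} is
\[
E_{q,(f,f')}=\|\mu_f(q)-\mu_{f'}(q)\|^2\in[0,1].
\]
Up to scale, the energy distance and the squared maximum mean discrepancy have this form once $g$ is replaced by the corresponding feature map \citep{sejdinovic}.

\paragraph{Query-dependent distances.}
For a probability vector $w$ on $\cQ$, let
\[
\langle u,v\rangle_w=\sum_q w(q)\langle u(q),v(q)\rangle,
\qquad d_w(f,f')=\|\mu_f-\mu_{f'}\|_w .
\]
We write $d_Q$ when $w$ is the empirical distribution of a multiset $Q$.
This is the dissimilarity used for multidimensional scaling in \citep{hop}, and $d_\Pi$ is its population version.

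\subsection{Motivating example: a property hidden from single responses}\label{sec:example}
Fix a prime $p>N\ge2$.
A model consists of a label $y\in\{0,1\}$ and a key $R_q\in\Fp$ for each query.
It answers $q$ with $(z,\,y+zR_q)$, where $z$ is uniform on $\{1,\dots,N\}$.
Embed distinct responses as orthogonal vectors of length $1/\sqrt2$.
Then $N^2E_{q,(f,f')}$ counts the values of $z$ at which the two models answer differently.

Every entry of $E$ is within $\eta=1/(2N)$ of the constant $1/(2N)$.
Every entry for two models with different labels is at least $2\eta(1-1/N)$, so each query separates the classes.
Two responses to the same query usually reveal $y$.
Yet, for uniform keys, single responses to any number of distinct queries are independent of $y$.

Here the separation is no larger than the range of the factorization error.
One might expect a somewhat larger separation to rule out such behavior.
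However, the model can encode all of its keys in the same way, under a second layer of keys.
A change in the first layer then has nearly the same effect on the second at every query.
This doubles the separation while leaving the error almost unchanged.
It also multiplies the length of the model's description by the number of queries.
Our main results show that this exchange between separation and description length is the best possible.

\subsection{Model classification and risk}
A \textit{task} consists of $(\cQ,\Pi,\cX,g,\cF)$ and a labeling $y:\cF\to\{0,1\}$.
In the $(m,K)$ \textit{design}, the auditor draws $q_1,\dots,q_m$ i.i.d.\ from $\Pi$ and observes $K$ responses to each.
A classifier $h$ maps the queries and responses to a label. Its risk is
\[
L(h)=\max_{f\in\cF}\PP_f[h\ne y(f)].
\]

As in \citep{hop}, we study the best classifier for the task.
A labeled collection can replace knowledge of the task.
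Suppose that $n$ labeled models and the new model are drawn i.i.d.\ from a distribution on $\cF$ and answer the same queries.
Given the queries, the responses take at most $V^{mK}$ values.
A majority vote among labeled models with matching responses therefore has expected error at most $\inf_h L(h)+\gamma(n)$, where $\gamma(n)\to0$ \citep[Chapter 27]{dgl}.
Our lower bounds hold for every $n$, since they allow the classifier to know the task.

\section{The approximate discriminative factorization}
We now relax the factorization of \citep{hop} by allowing an error in every entry.

\begin{definition}
Maps $\alpha:\cQ\to\mathbb{R}^r$ and $\phi:\cF\times\cF\to\mathbb{R}^r$ form an \textup{$\eta$-approximate discriminative factorization} of rank $r$ if
\[
\Big|E_{q,(f,f')}-\sum_{\ell=1}^r\alpha_\ell(q)\phi_\ell(f,f')\Big|\le\eta
\qquad\text{for all }q\in\cQ\text{ and }f,f'\in\cF .
\]
\end{definition}

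The factorization of \citep{hop} is the case of $\eta=0$ with nonnegative factors.
Our upper bounds allow factors of either sign, such as those from a truncated singular value decomposition.
Our lower bounds use nonnegative factors.

\paragraph{Relation to the dimension of the model family.}
A small rank does not make the profiles low-dimensional.
If each query displays a rotated copy of one arbitrary configuration of models, then $r=1$ and $\eta=0$.
Covering-number bounds for $\cF$ therefore cannot give the results below.

\subsection{Theoretical results}
Throughout, $r\ge1$, $\eta\ge0$, $0<\Delta\le1$ and $b\ge1$.
The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c$ and $C$ may change between statements.

\begin{assumption}[Approximate factorization]\label{a:rank}
The task has an $\eta$-approximate discriminative factorization of rank $r$.
\end{assumption}
\begin{assumption}[Margin]\label{a:margin}
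If $y(f)\ne y(f')$, then $d_\Pi(f,f')\ge\Delta$.
\end{assumption}
\begin{assumption}[Description length]\label{a:size}
The family satisfies $\ln|\cF|\le b$.
\end{assumption}

Some margin is necessary with sampled responses, since no fixed budget distinguishes two arbitrarily similar coins.
Assumption~\ref{a:size} holds if each model is obtained from a known base model by an adapter, system prompt or document store of fewer than $b$ bits.

Our first result recovers the entire profile of a model, including at queries that were never asked, from one response per query.
All proofs are in Appendix~\ref{app:theory}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:rank} and~\ref{a:size} hold, let $\kappa\ge1$ be an integer, and use the $(m,1)$ design.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is an estimator $\hat\mu$ such that
\[
\max_{f\in\cF}\EE_f\|\hat\mu-\mu_f\|_\Pi^2\le(\kappa-1)\eta+\frac{4\kappa^2(r+1)\,b^{1/\kappa}}{m}.
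\]
\item If Assumption~\ref{a:margin} also holds and $\Gamma:=\Delta^2-2(\kappa-1)\eta>0$, there is a classifier with
\[
L(h)\le2\exp\Big(-\frac{c\,\Gamma^3\,m}{\kappa^2\,r\,\Delta^4\,b^{1/\kappa}}\Big).
\]
\end{enumerate}
\end{theorem}

The proof imagines that the auditor is given a hint about $f$, initially $f$ itself.
Within $t$ observations there is a time at which the next response reveals at most a $1/t$ fraction of the hint's information.
At that time we replace the hint by a few simulated, repeated responses to $r+1$ queries.
The new hint carries less information by a factor of order $t$, and the factorization shows that little more than $\eta$ is lost in accuracy.
After $\kappa-1$ replacements with $t$ of order $b^{1/\kappa}$, the hint can be discarded.

Taking $\kappa=\lceil\ln b\rceil$ shows that $O(r\ln^2b/\Delta^2)$ single responses suffice whenever $b\ge e$ and $\eta\le\Delta^2/(4\ln b)$.
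The next result shows that the loss of $\eta$ at each replacement is unavoidable.

\begin{theorem}\label{thm:lower}
Let $\kappa,m,K\ge1$ be integers and suppose that $0<\Delta^2\le2\kappa\eta\,(1-8\kappa^2K\eta)$.
There is a task satisfying Assumptions~\ref{a:rank}--\ref{a:size} with $r=1$ and $b=(2mK+1)^\kappa\ln(1/\eta)$ on which every classifier in the $(m,K)$ design has
\[
L(h)\ge\tfrac12(1-5^{-m}).
\]
In this task $g$ is injective, $\alpha\equiv1$, and $E_{q,(f,f')}\ge\Delta^2$ at every query whenever $y(f)\ne y(f')$.
\end{theorem}

The exact response distribution at any one query thus determines the label, while sampled responses leave the auditor essentially at chance.

Let $m^*=m^*(r,\eta,\Delta,K,b)$ be the least $m$ such that every task satisfying Assumptions~\ref{a:rank}--\ref{a:size} has a classifier with $L(h)\le1/4$ in the $(m,K)$ design.
The two theorems determine its growth.

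\begin{corollary}\label{cor:stair}
Fix $r$, $K$, $\Delta$ and $\eta>0$, and let $\kappa=\lceil\Delta^2/(2\eta)\rceil$.
If $\Delta^2/(2\eta)\le\kappa-8\kappa^3K\eta$, then
\[
m^*=\Theta(b^{1/\kappa})\qquad\text{as }b\to\infty,
\]
with constants depending only on $r,K,\Delta,\eta$.
\end{corollary}

For a fixed non-integer ratio $\Delta^2/(2\eta)$ and fixed $K$, the condition holds for all small $\eta$.
The first regimes are:
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Squared margin $\Delta^2$ & $(0,2\eta)$ & $(2\eta,4\eta)$ & $(4\eta,6\eta)$ & $(6\eta,8\eta)$\\
\midrule
Order of $m^*$ & $b$ & $b^{1/2}$ & $b^{1/3}$ & $b^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
Appendix~\ref{app:variants} gives the same exponents for the energy distance.
It also shows that, if $V$ is bounded in place of $|\cF|$, the order becomes $(\ln V)^{1/(\kappa-1)}$ for $\kappa\ge2$.

The lower bound ceases to apply when $\kappa^2K\eta$ reaches a constant.
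At that order the description length stops mattering, and a simple rule is optimal.
Let $\bar x_j$ be the average of the $K$ embedded responses to $q_j$.
For a nonempty reference collection $\cF'\subseteq\cF$ with known profiles, the \textit{nearest model} is any
\[
\hat f\in\operatorname*{argmin}_{f'\in\cF'}\sum_{j=1}^m\|\bar x_j-\mu_{f'}(q_j)\|^2 .
\]
This rule does not use the factorization or its parameters.

\begin{theorem}\label{thm:nearest}
Let Assumption~\ref{a:rank} hold. For every $f\in\cF$ and $\delta\in(0,1)$, with probability at least $1-\delta$ in the $(m,K)$ design,
\[
d_\Pi^2(\hat f,f)\le27\min_{f'\in\cF'}d_\Pi^2(f',f)+C\Big(\frac{r+\ln(4/\delta)}{m}+\eta+\sqrt{\frac{\eta}{K}}\Big)
\]
simultaneously for all $\cF'$.
If Assumption~\ref{a:margin} also holds with $\Delta^2\ge C_0(\eta+\sqrt{\eta/K})$, then the classifier $h=y(\hat f)$ with $\cF'=\cF$ has $L(h)\le4\exp(r-cm\Delta^2)$.
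\end{theorem}

This is an exponential bound governed by signal magnitude, with no zero-set probabilities.
Together with Theorem~\ref{thm:lower}, it identifies how many replicates are needed.

\begin{corollary}\label{cor:replicates}
Suppose that $C_1\eta\le\Delta^2\le1/2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $K\ge C_1\eta/\Delta^4$, then $cr/\Delta^2\le\sup_b m^*\le Cr/\Delta^2$.
\item If $K\le\eta/(64\Delta^4)$, then $\sup_b m^*=\infty$.
\end{enumerate}
\end{corollary}

\subsection{Selecting queries}\label{sec:selection}
So far the queries have been random. To select them, consider the polytope
\[
\mathcal{W}=\Big\{w\ge0:\ \sum_qw(q)=1,\quad\sum_qw(q)\alpha(q)=\sum_q\Pi(q)\alpha(q)\Big\}.
\]
A vertex $w$ of $\mathcal W$ can be found by linear programming from $\alpha$ and $\Pi$, without labels.
We ask the queries in its support, repeat each in proportion to its weight, and return the label of the model nearest to the averaged responses in $\|\cdot\|_w$.

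\begin{theorem}\label{thm:select}
Let Assumptions~\ref{a:rank} and~\ref{a:margin} hold with $\Delta^2>2\eta$, and let $\delta\in(0,1)$.
This rule attains risk at most $\delta$ with at most $r+1$ distinct queries and
\[
C\,\frac{r+\ln(1/\delta)}{\Delta^2-2\eta}
\]
responses in total.
Conversely, for every $r$ and $\Delta^2\le1/2$ there is a task satisfying these assumptions with $\eta=0$ on which every adaptive auditor using at most $r/(8\Delta^2)$ responses has risk at least $1/2$.
\end{theorem}

For example, when $\Delta^2=3\eta$ and $\eta$ is small, single responses to random queries require a worst-case budget of order $\sqrt b$.
Selected and repeated queries require only $\Theta(r/\Delta^2)$ responses.

\section{Discussion}
We determined how the query budget for black-box classification depends on the accuracy of the discriminative factorization.
If $\eta$ is small compared with both $\Delta^2$ and $K\Delta^4$, the rank and the margin determine the worst-case budget.
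This supports the proposal of \citep{hop} in a setting with sampled responses, and gives a condition under which the common choice $K=1$ is justified.
For less accurate factorizations, the description length of the models enters through an integer root.

The results also show that replicates do more than reduce variance.
Two responses to one query share whatever a model does specifically at that query, whereas responses to different queries need not.
When the description length is unrestricted, no fixed number of new queries can substitute for them.

\subsection*{Limitations and future work}
\textit{(i) Worst-case tasks.}
The hard tasks are algebraic and have long responses.
They limit what the factorization can guarantee, but we do not claim that trained language models behave like them, and we report no experiments.
They also require random responses. At temperature zero, the term $\sqrt{\eta/K}$ drops out of Theorem~\ref{thm:nearest}.

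\textit{(ii) Entrywise error.}
Assumption~\ref{a:rank} concerns every query and every pair of models.
A spectral gap in a pilot matrix does not certify it.

\textit{(iii) Computation and labeled models.}
The estimator in Theorem~\ref{thm:upper} is obtained from the minimax theorem.
We do not give an efficient algorithm for it or a sharp bound on the number of labeled models needed to learn it.

\textit{(iv) Transition windows.}
Corollary~\ref{cor:stair} leaves the exponent undetermined when $\Delta^2/(2\eta)$ lies in $(\kappa-8\kappa^3K\eta,\kappa]$.
We have also not optimized the factors multiplying $b^{1/\kappa}$.

\appendix
\section{Theoretical Results}\label{app:theory}
We begin with a form of Carath\'eodory's theorem. It is the only use of the factorization in Theorems~\ref{thm:upper} and~\ref{thm:select}.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{a:rank}, every vertex $w$ of $\mathcal W$ has at most $r+1$ nonzero entries and satisfies $|d_w^2(f,f')-d_\Pi^2(f,f')|\le2\eta$ for all $f,f'$.
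There is a random vertex $w$ with $\EE w=\Pi$.
\end{lemma}
\begin{proof}
The polytope is cut from the nonnegative orthant by $r+1$ linear equations, which bounds the support of a vertex.
Both squared distances are within $\eta$ of $\langle\sum_q\Pi(q)\alpha(q),\phi(f,f')\rangle$.
Finally, $\Pi$ belongs to $\mathcal W$ and is therefore a convex combination of its vertices.
\end{proof}

\subsection{Recovery from single responses (Theorem \ref{thm:upper}(a))}
Translate $g$ so that $\|g(x)\|\le1$ for all $x$.
Let $f$ have an arbitrary prior on $\cF$.
Let $O_j=(q_j,x_j)$, $j\ge1$, be the observations, which are i.i.d.\ given $f$, and write $O^s=(O_1,\dots,O_s)$.
Mutual information is measured in nats.

A \textit{hint at time $s$} is a finite-valued random variable $Z$ that is a function of $(f,O^s)$ and of randomness independent of $f$ and all observations.
It is also a hint at every later time. Define
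\[
\mathsf R_s(Z)=I(Z;f\mid O^s),\qquad
\mathsf I_s(Z)=I(Z;O_{s+1}\mid O^s),\qquad
\mathsf D_s(Z)=\EE\big\|\mu_f-\EE[\mu_f\mid Z,O^s]\big\|_\Pi^2 .
\]
Let $\bar P(q)=\EE[P_f(q)\mid Z,O^s]$ and $P^\circ(q)=\EE[P_f(q)\mid O^s]$.
Their mean embeddings are $\bar\mu=\EE[\mu_f\mid Z,O^s]$ and $\mu^\circ=\EE[\mu_f\mid O^s]$.
Since $q_{s+1}$ is independent of $(f,Z,O^s)$,
\begin{equation}\label{eq:info}
\mathsf I_s(Z)=\sum_q\Pi(q)\,\iota(q),\qquad \iota(q):=\EE\,\mathrm{KL}\big(\bar P(q)\,\|\,P^\circ(q)\big).
\end{equation}

\begin{lemma}[Waiting]\label{lem:wait}
For a hint $Z$ at time $s$ and an integer $t\ge1$, there is a deterministic $s'\in\{s,\dots,s+t-1\}$ with $\mathsf I_{s'}(Z)\le\mathsf R_s(Z)/t$ and $\mathsf D_{s'}(Z)\le\mathsf D_s(Z)$.
\end{lemma}
\begin{proof}
Given $(f,O^s)$, the hint is independent of the later observations. By the chain rule and data processing,
\[
\sum_{j=s}^{s+t-1}\mathsf I_j(Z)=I(Z;O_{s+1},\dots,O_{s+t}\mid O^s)\le\mathsf R_s(Z).
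\]
Choose the smallest term. Further conditioning cannot increase the mean squared error.
\end{proof}

\begin{lemma}[Simulated replicates]\label{lem:compress}
For a hint $Z$ at time $s$ and an integer $T\ge1$, there is a hint $Z'$ at time $s$ with
\[
\mathsf R_s(Z')\le T\,\mathsf I_s(Z),\qquad
\mathsf D_s(Z')\le\mathsf D_s(Z)+\eta+\frac{r+1}{T}.
\]
\end{lemma}
\begin{proof}
Draw the random vertex $w$ of Lemma~\ref{lem:design} independently of everything else.
Given $(w,Z,O^s)$, use new randomness to draw $T$ i.i.d.\ pairs $(\tilde q_i,\tilde x_i)$ with $\tilde q_i\sim w$ and $\tilde x_i\sim\bar P(\tilde q_i)$.
Let $Z'$ consist of $w$ and these pairs.
The responses come from the mixture $\bar P$ rather than from $f$, which makes them independent given $(w,Z,O^s)$.

\emph{Information.}
Given $O^s$, the variables $f\to Z\to Z'$ form a Markov chain.
Using the independence of $w$, and then the conditional independence of the pairs,
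\[
\mathsf R_s(Z')\le I(Z;Z'\mid O^s)
\le T\,I\big(Z;(\tilde q_1,\tilde x_1)\mid O^s,w\big)
=T\,\EE\sum_qw(q)\iota(q)=T\,\mathsf I_s(Z).
\]
The last equality uses $\EE w=\Pi$ and \eqref{eq:info}.

\emph{Error.}
On the support of $w$ define
\[
\hat u(q)=\frac1{Tw(q)}\sum_{i=1}^T\mathbf 1[\tilde q_i=q]\,g(\tilde x_i).
\]
Given $(f,Z,O^s,w)$, this vector has mean $\bar\mu(q)$ and total variance at most $1/(Tw(q))$. Hence
\begin{equation}\label{eq:uhat}
\EE\|\mu_f-\hat u\|_w^2
=\EE\|\mu_f-\bar\mu\|_w^2+\EE\|\hat u-\bar\mu\|_w^2
\le\mathsf D_s(Z)+\frac{r+1}{T},
\end{equation}
because $w$ is independent of $(f,Z,O^s)$ and has mean $\Pi$.

Let $f'$ be a conditionally independent copy of $f$ given $(Z',O^s)$.
A variance is half the expected squared distance between two independent copies.
Since $w$ is part of $Z'$, Lemma~\ref{lem:design} gives
\[
\mathsf D_s(Z')=\tfrac12\EE\,d_\Pi^2(f,f')
\le\tfrac12\EE\,d_w^2(f,f')+\eta
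=\EE\big\|\mu_f-\EE[\mu_f\mid Z',O^s]\big\|_w^2+\eta .
\]
The conditional mean is at least as accurate as $\hat u$, which is a function of $Z'$. The claim follows from \eqref{eq:uhat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Fix integers $t,T\ge1$ with $\kappa t\le m$.
At time $0$, the hint $Z=f$ has $\mathsf R_0\le b$ and $\mathsf D_0=0$.
Apply Lemma~\ref{lem:wait} followed by Lemma~\ref{lem:compress} a total of $\kappa-1$ times, and then apply Lemma~\ref{lem:wait} once more.
This yields a hint $Z$ at a time $s\le\kappa(t-1)\le m$ with
\[
\mathsf I_s(Z)\le\frac{b\,T^{\kappa-1}}{t^\kappa},\qquad
\mathsf D_s(Z)\le(\kappa-1)\Big(\eta+\frac{r+1}{T}\Big).
\]
The set $g(\cX)$ has diameter at most one, so $\|\bar\mu(q)-\mu^\circ(q)\|\le\mathrm{TV}(\bar P(q),P^\circ(q))$.
Pinsker's inequality and \eqref{eq:info} give $\EE\|\bar\mu-\mu^\circ\|_\Pi^2\le\mathsf I_s(Z)/2$.
By orthogonality, the estimator $\mu^\circ$, which uses no hint, satisfies
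\begin{equation}\label{eq:bayes}
\EE\|\mu_f-\mu^\circ\|_\Pi^2\le(\kappa-1)\Big(\eta+\frac{r+1}{T}\Big)+\frac{b\,T^{\kappa-1}}{2t^\kappa}.
\end{equation}

Take $t=\lfloor m/\kappa\rfloor$ and $T=\lfloor tb^{-1/\kappa}\rfloor$.
If $T\ge1$, then $T\ge m/(4\kappa b^{1/\kappa})$ and the last term of \eqref{eq:bayes} is at most $1/(2T)$.
The Bayes risk is then at most $(\kappa-1)\eta+\kappa(r+1)/T$, which is within the stated bound.
If $T=0$, then $m<2\kappa b^{1/\kappa}$ and the stated bound exceeds one, so it holds trivially.

The bound thus holds for every prior, with an estimator taking values in the convex hull of the profiles.
Such estimators form a compact convex set because the sample space is finite.
The risk is continuous and convex in the estimator and linear in the prior.
The minimax theorem gives a single estimator that satisfies the bound for every $f$.
\end{proof}

\subsection{Classification from single responses (Theorem \ref{thm:upper}(b))}
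The triangle inequality alone would require $\Delta^2>4(\kappa-1)\eta$.
To obtain the sharp constant we use an inner-product argument like the one behind the Johnson bound \citep{johnson}, followed by a linear test.

\begin{proof}
\emph{Localization.}
By part (a), $m_0=\lceil32\kappa^2(r+1)b^{1/\kappa}/\Gamma\rceil$ observations give an estimator with mean squared error at most
\[
\varepsilon:=(\kappa-1)\eta+\Gamma/8=\Delta^2/2-3\Gamma/8 .
\]
Let $\tilde\mu$ be the average of $J=\lceil1024\Delta^4/\Gamma^2\rceil$ independent copies.
Then $\|\EE_f\tilde\mu-\mu_f\|_\Pi^2\le\varepsilon$ and $\EE_f\|\tilde\mu-\EE_f\tilde\mu\|_\Pi^2\le\Delta^2/(2J)$.
By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:ball}
\|\tilde\mu-\mu_f\|_\Pi^2\le\Big(\sqrt\varepsilon+\frac{\Gamma}{16\Delta}\Big)^2\le\varepsilon+\frac\Gamma8=\frac{\Delta^2}{2}-\frac\Gamma4 .
\end{equation}
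The second inequality uses $\varepsilon\le\Delta^2/2$ and $\Gamma\le\Delta^2$.

\emph{Separation.}
For $i\in\{0,1\}$, let $A_i$ be the convex hull of the class-$i$ profiles within squared distance $\Delta^2/2-\Gamma/4$ of $\tilde\mu$.
If $A_0$ is empty, output $1$; otherwise, if $A_1$ is empty, output $0$.
These answers are correct under \eqref{eq:ball}.
Now suppose that both sets are nonempty.
For two such profiles $a_0,a_1$ with opposite labels, the margin gives
\[
2\langle a_0-\tilde\mu,a_1-\tilde\mu\rangle_\Pi\le2\Big(\frac{\Delta^2}{2}-\frac\Gamma4\Big)-\Delta^2=-\frac\Gamma2 .
\]
By bilinearity this extends to all $a_0\in A_0$ and $a_1\in A_1$.
Since $\|u-u'\|^2\ge-4\langle u,u'\rangle$, the two convex hulls are at squared distance at least $\Gamma$.

\emph{Testing.}
Choose a closest pair $a_0\in A_0$, $a_1\in A_1$, and let $v=a_1-a_0$.
For a new observation $(q,x)$ consider the statistic
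\[
\Big\langle g(x)-\tfrac12\big(a_0(q)+a_1(q)\big),\,v(q)\Big\rangle .
\]
By optimality of the pair, its mean is at least $\|v\|_\Pi^2/2$ if $\mu_f\in A_1$ and at most $-\|v\|_\Pi^2/2$ if $\mu_f\in A_0$.
Its second moment is at most $\|v\|_\Pi^2$.
Under \eqref{eq:ball}, Chebyshev's inequality shows that the sign of the average of $\lceil32/\Gamma\rceil$ such statistics is wrong with probability at most $1/8$.

The whole procedure has risk at most $1/4$ and uses
$m_1=Jm_0+\lceil32/\Gamma\rceil\le C\kappa^2r\Delta^4\Gamma^{-3}b^{1/\kappa}$ observations.
By Hoeffding's inequality, a majority vote over $\lfloor m/m_1\rfloor$ independent runs has risk at most $\exp(-\lfloor m/m_1\rfloor/8)\le2\exp(-m/(8m_1))$.
\end{proof}

\subsection{Nested secret sharing (Theorem \ref{thm:lower})}
\begin{proof}
The hypothesis implies $0<8\kappa^2K\eta<1$.
Let $N=\lfloor1/(2\kappa\eta)\rfloor$, so that $N\ge4\kappa K$ and $N\ge1/(4\kappa\eta)$.
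Choose a prime $p$ with $N<p\le2N$. Then $5\le p\le1/\eta$.
Put $D=2mK$ and $\ell_i=(D+1)^{i-1}$.

\emph{Construction.}
The queries are the matrices $q\in\Fp^{K\times D}$, and $\Pi$ is uniform.
The models are all tuples $f=(Z_0,Z_1,\dots,Z_\kappa)$ with $Z_0\in\{0,1\}$ and $Z_i\in\Fp^{D\times\ell_i}$.
The label is $Z_0$.
Let $Z_{<i}\in\Fp^{\ell_i}$ be the row vector that lists all entries of $Z_0,\dots,Z_{i-1}$.
A model has $(D+1)^\kappa$ entries, so Assumption~\ref{a:size} holds with the stated $b$.

For $i\in\{1,\dots,\kappa\}$ and $z\in\{1,\dots,N\}$ define the \textit{share}
\[
s_{i,z}(f,q)=Z_{<i}+(z,z^2,\dots,z^K)\,q\,Z_i\in\Fp^{\ell_i}.
\]
Let $\theta>0$ satisfy $\theta^2=2\kappa\eta N^2/(N+\kappa K)$, which is at most one.
With probability $\theta$, the model draws $z$ uniformly and answers $(z,s_{1,z},\dots,s_{\kappa,z})$.
Otherwise it answers $\bot$.
With orthonormal vectors $e_{i,z,s}$, set
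\[
g(\bot)=0,\qquad g(z,s_1,\dots,s_\kappa)=\frac1{\sqrt{2\kappa}}\sum_{i=1}^\kappa e_{i,z,s_i}.
\]
This embedding is injective and its image has diameter at most one.
Let $H_q(f,f')$ count the pairs $(i,z)$ with $s_{i,z}(f,q)\ne s_{i,z}(f',q)$. Then
\begin{equation}\label{eq:hamming}
E_{q,(f,f')}=\frac{\theta^2}{\kappa N^2}H_q(f,f')=\frac{2\eta}{N+\kappa K}H_q(f,f').
\end{equation}

\emph{Factorization and margin.}
Let $f\ne f'$, and let $i^*$ be the first index with $Z_{i^*}\ne Z'_{i^*}$.
At levels $i<i^*$ all shares agree.
At a level $i>i^*$ we have $Z_{<i}\ne Z'_{<i}$.
Some coordinate of the difference of the shares is then a polynomial in $z$ of degree at most $K$ with nonzero constant term.
Hence between $N-K$ and $N$ shares differ at that level, for every $q$.
At level $i^*$, if $i^*\ge1$, between $0$ and $N$ shares differ.

As $q$ varies, $H_q(f,f')$ therefore stays in an interval of length at most $N+\kappa K$.
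By \eqref{eq:hamming}, $E_{q,(f,f')}$ stays in an interval of length at most $2\eta$.
Assumption~\ref{a:rank} follows with $\alpha\equiv1$ and $\phi(f,f')$ the midpoint of the range of $E_{\cdot,(f,f')}$.
If the labels differ, then $i^*=0$, and for every $q$,
\[
E_{q,(f,f')}\ge2\kappa\eta\,\frac{N-K}{N+\kappa K}
\ge2\kappa\eta\Big(1-\frac{(\kappa+1)K}{N}\Big)
\ge2\kappa\eta(1-8\kappa^2K\eta)\ge\Delta^2 .
\]

\emph{Secrecy.}
Let $f$ be uniform.
Stacking $q_1,\dots,q_m$ gives a uniform $mK\times2mK$ matrix.
Its rows are linearly dependent with probability at most $\sum_{j<mK}p^{j-2mK}\le p^{-mK}\le5^{-m}$.
Condition on queries with independent rows, on which responses are $\bot$, and on the values of $z$ in the others.
All of these are independent of $f$.

At each $q_j$ there are at most $K$ distinct values of $z$.
They are nonzero in $\Fp$, so their vectors $(z,\dots,z^K)$ are linearly independent by the Vandermonde determinant.
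The rows $(z,\dots,z^K)q_j$, one for each distinct observed pair $(j,z)$, thus form a matrix $G$ of full row rank.
The observed shares at level $i$ are the rows of $\mathbf 1Z_{<i}+GZ_i$, where $\mathbf 1$ is a column of ones.

Given $Z_0,\dots,Z_{i-1}$, this matrix is uniform because $Z_i$ is uniform.
The shares at lower levels are functions of $Z_0,\dots,Z_{i-1}$.
By induction on $i$, the observed shares at all levels are jointly uniform and independent of $Z_0$.
Every classifier therefore has conditional error $1/2$.
Its average error, and hence its risk, is at least $(1-5^{-m})/2$.
\end{proof}

\subsection{Query complexity (Corollary \ref{cor:stair})}\label{app:variants}
\begin{proof}
The definition of $\kappa$ gives $\Delta^2>2(\kappa-1)\eta$.
Using one response to each query, Theorem~\ref{thm:upper}(b) shows that $m^*=O(b^{1/\kappa})$.
The remaining hypothesis is that of Theorem~\ref{thm:lower}, and a factorization of rank one can be padded to rank $r$.
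As $(1-5^{-m})/2>1/4$, no $m$ with $(2mK+1)^\kappa\ln(1/\eta)\le b$ suffices. Thus
\[
m^*\ge\frac{(b/\ln(1/\eta))^{1/\kappa}-1}{2K}.\qedhere
\]
\end{proof}

\paragraph{Energy distance.}
Modify the construction so that a response other than $\bot$ is one triple $(i,z,s_{i,z})$, with $(i,z)$ uniform.
Embed all responses as orthogonal vectors of length $1/\sqrt2$.
Distinct responses are then at distance one, so the energy distance equals $2E$, and $E=\theta^2H_q/(\kappa N)^2$.
Take $N=\lfloor1/(2\kappa^2\eta)\rfloor$ and $\theta^2=2\kappa^2\eta N^2/(N+\kappa K)$.
Again $E=2\eta H_q/(N+\kappa K)$, and at most $K$ shares of each level are seen at each query.
The same proof gives Theorem~\ref{thm:lower} with $8\kappa^3K\eta$ in place of $8\kappa^2K\eta$.

\paragraph{Response length.}
The initial hint satisfies $\mathsf I_0(f)\le\ln V$, so the first use of Lemma~\ref{lem:wait} can be skipped.
The last term of \eqref{eq:bayes} then becomes $\frac12(T/t)^{\kappa-1}\ln V$.
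For $\kappa\ge2$, fix $T$ large in terms of $\kappa,r,\Gamma$ and take $t$ a large multiple of $(\ln V)^{1/(\kappa-1)}$.
The proof of Theorem~\ref{thm:upper}(b) then gives a budget of $O((\ln V)^{1/(\kappa-1)})$, whatever the size of $\cF$.
The task in Theorem~\ref{thm:lower} has $\ln V=O(m^{\kappa-1})$, so this order is sharp under the hypothesis of Corollary~\ref{cor:stair}.

\subsection{The nearest-model rule (Theorem \ref{thm:nearest})}
The main step bounds how strongly a model chosen after seeing the noise can correlate with that noise.

\begin{lemma}\label{lem:trace}
Let Assumption~\ref{a:rank} hold, and fix $f$ and $q_1,\dots,q_m$.
Let $\xi_1,\dots,\xi_m$ be independent centered vectors with $\EE\|\xi_j\|^2\le\sigma^2$.
Let $f_\xi\in\cF$ be any function of $\xi=(\xi_j)_j$, and put $u_j=\mu_{f_\xi}(q_j)-\mu_f(q_j)$ and $S=\sum_j\EE\|u_j\|^2$. Then
\[
\EE\sum_{j=1}^m\langle\xi_j,u_j\rangle\le\sigma\sqrt{3(rS+m^2\eta)}.
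\]
\end{lemma}
\begin{proof}
We may assume $S>0$.
Write $u_i=\sum_{U\subseteq\{1,\dots,m\}}u_{i,U}$ for the orthogonal Hoeffding decomposition of $u_i$ as a function of $\xi$ \citep{efronstein}, and let $v_{i,U}=\EE\|u_{i,U}\|^2$.
By orthogonality and Cauchy--Schwarz,
\begin{equation}\label{eq:levelone}
\EE\langle\xi_j,u_j\rangle=\EE\langle\xi_j,u_{j,\{j\}}\rangle\le\sigma\sqrt{v_{j,\{j\}}}.
\end{equation}

For $\tau\in\{-1,1\}^m$, let $\xi^\tau$ be obtained by independently resampling the coordinates with $\tau_j=-1$. Then
\[
\Lambda_i(\tau):=\EE\|u_i(\xi)-u_i(\xi^\tau)\|^2
=2\sum_Uv_{i,U}\big(1-\mathbf 1[\tau_j=1\text{ for all }j\in U]\big).
\]
With $\tau$ uniform, define an $m\times m$ matrix by
\[
B_{ij}=-\EE_\tau[\tau_j\Lambda_i(\tau)]=\sum_{U\ni j}2^{1-|U|}v_{i,U}.
\]
Its entries are nonnegative and $B_{jj}\ge v_{j,\{j\}}$.
Since $|U|2^{1-|U|}\le1$, its entries sum to at most $S$.

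The quantity $\Lambda_i(\tau)$ is the expectation of $E_{q_i,(f_\xi,f_{\xi^\tau})}$.
Hence $\Lambda_i(\tau)=\langle\alpha(q_i),\bar\phi(\tau)\rangle+\beta_i(\tau)$, where $\bar\phi$ does not depend on $i$ and $|\beta_i(\tau)|\le\eta$.
Accordingly $B=B_0+B_1$, where $B_0$ has rank at most $r$ and $(B_1)_{ij}=-\EE_\tau[\tau_j\beta_i(\tau)]$.
By Bessel's inequality each row of $B_1$ has Euclidean norm at most $\eta$, so $\|B_1\|_F\le\eta\sqrt m$.

Let $a_i=S/m+\sum_j(B_{ij}+B_{ji})$, so that $\sum_ia_i\le3S$.
Define $A,A_0,A_1$ by dividing entry $(i,j)$ of $B,B_0,B_1$ by $\sqrt{a_ia_j}$.
For unit vectors $x,x'$,
\[
|x^\top Ax'|\le\frac12\sum_{i,j}B_{ij}\Big(\frac{x_i^2}{a_i}+\frac{(x'_j)^2}{a_j}\Big)\le1 .
\]
Let $P$ be the orthogonal projection onto the column space of $A_0$.
Since $A$ has operator norm at most one and $a_i\ge S/m$,
\[
\tr A=\tr(PA)+\tr\big((I-P)A_1\big)\le r+\sqrt m\,\|A_1\|_F\le r+\frac{m^2\eta}{S}.
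\]
By Cauchy--Schwarz, $(\sum_j\sqrt{B_{jj}})^2\le(\sum_ja_j)\tr A\le3(rS+m^2\eta)$.
Summing \eqref{eq:levelone} over $j$ completes the proof.
\end{proof}

For tail bounds we use the following result of Maurey \citep[Theorem 3]{maurey}.
If $\xi=(\xi_j)_j$ has independent components in Euclidean spaces, each with support of diameter at most one, then every finite convex function $\Psi$ satisfies
\[
\EE\exp\Big(\inf_z\big[\Psi(z)+\tfrac14\|\xi-z\|^2\big]\Big)\cdot\EE e^{-\Psi(\xi)}\le1 .
\]
Here and below, squared norms and inner products of tuples are summed over their components.

\begin{lemma}\label{lem:tail}
For such $\xi$ and any nonempty set $\cH$ of tuples, let $W_\lambda=\sup_{u\in\cH}[\lambda\langle\xi,u\rangle-\|u\|^2]$.
Then $\ln\EE e^{W_4/32}\le\EE W_8/64$.
\end{lemma}
\begin{proof}
Take $\Psi(z)=\sup_{u\in\cH}[\langle z,u/8\rangle-\|u/8\|^2]$, which is finite and convex, with $\Psi(\xi)=W_8/64$.
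Since $\inf_z[\langle z,v\rangle+\|\xi-z\|^2/4]=\langle\xi,v\rangle-\|v\|^2$, the infimum in Maurey's inequality is at least $W_4/32$.
Jensen's inequality gives $\EE e^{-\Psi(\xi)}\ge e^{-\EE\Psi(\xi)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nearest}]
\emph{Response noise.}
Condition on the queries and let $\xi_j=\bar x_j-\mu_f(q_j)$.
These vectors are independent and centered, have supports of diameter at most one, and satisfy $\EE\|\xi_j\|^2\le1/K$.
Put $u_{f'}=(\mu_{f'}(q_j)-\mu_f(q_j))_j$, so that $\|u_{f'}\|^2=md_Q^2(f',f)$, and let
\[
W^\pm_\lambda=\max_{f'\in\cF}\big[\pm\lambda\langle\xi,u_{f'}\rangle-\|u_{f'}\|^2\big].
\]
Applying Lemma~\ref{lem:trace} to $\pm\xi$ and the maximizing model gives
\[
\EE W_8^\pm\le\sup_{S\ge0}\Big[8\sqrt{3(rS+m^2\eta)/K}-S\Big]\le48r+14m\sqrt{\eta/K}.
\]

\emph{Query sampling.}
Define
\[
X^+=m\max_{f'\in\cF}\big[d_\Pi^2(f',f)-3d_Q^2(f',f)\big],\qquad
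X^-=m\max_{f'\in\cF}\big[d_Q^2(f',f)-3d_\Pi^2(f',f)\big].
\]
Let $q'_1,\dots,q'_m$ be an independent sample from $\Pi$, and let $e$ range over the functions $q\mapsto E_{q,(f',f)}$.
By Jensen's inequality and the symmetry between the two samples,
\[
\EE\exp(X^\pm/32)\le\EE\exp\Big(\frac1{32}\max_e\sum_j\big[e(q'_j)-3e(q_j)\big]\Big).
\]
Put $v_j=e(q'_j)-e(q_j)$.
As $0\le e\le1$, we have $v_j^2\le e(q'_j)+e(q_j)$, so the $j$th summand is at most $2v_j-v_j^2$.
Exchanging $q_j$ and $q'_j$ at random multiplies $v_j$ by an independent sign $\tau_j$ and preserves the law of the samples.
The right side is therefore at most $\EE\exp(W_4/32)$, where $W_\lambda$ is as in Lemma~\ref{lem:tail} with noise $\tau/2$ and with $\cH$ the set of vectors $v$.

Condition on both samples.
Each $v$ is within $2\eta\sqrt m$ of the span of the $r$ vectors $(\alpha_\ell(q'_j)-\alpha_\ell(q_j))_j$.
If $P$ projects onto this span, then $\langle\tau,v\rangle\le\|P\tau\|\|v\|+2m\eta$.
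It follows that $W_8\le4\|P\tau\|^2+8m\eta$ and $\EE_\tau W_8\le4r+8m\eta$.

\emph{Conclusion.}
By Lemma~\ref{lem:tail}, Markov's inequality and a union bound, with probability at least $1-\delta$ each of $W_4^+,W_4^-,X^+,X^-$ is at most
\[
C\big(r+\ln(4/\delta)+m\eta+m\sqrt{\eta/K}\big).
\]
This event does not depend on $\cF'$.
For any $f'\in\cF'$, the definition of $\hat f$ gives
$\|u_{\hat f}\|^2-2\langle\xi,u_{\hat f}\rangle\le\|u_{f'}\|^2-2\langle\xi,u_{f'}\rangle$,
and hence $\|u_{\hat f}\|^2\le3\|u_{f'}\|^2+W_4^++W_4^-$. Therefore
\[
md_\Pi^2(\hat f,f)\le3\|u_{\hat f}\|^2+X^+
\le27\,md_\Pi^2(f',f)+9X^-+3W_4^++3W_4^-+X^+ .
\]
This proves the first claim.
For the second, let $C$ be the constant in the first claim, take $C_0=2C$, and define $\delta$ by $r+\ln(4/\delta)=m\Delta^2/(3C)$.
If $\delta\ge1$ there is nothing to prove.
Otherwise $d_\Pi^2(\hat f,f)<\Delta^2$ with probability at least $1-\delta$, and then $y(\hat f)=y(f)$.
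\end{proof}

\subsection{Query selection (Theorem \ref{thm:select})}\label{app:select}
\begin{proof}
\emph{Upper bound.}
Let $\Gamma=\Delta^2-2\eta$ and let $w$ be a vertex of $\mathcal W$.
By Lemma~\ref{lem:design}, models with different labels satisfy $d_w^2\ge\Gamma$.
Ask each $q$ in the support $K_q=\lceil Tw(q)\rceil$ times, for a total of at most $T+r+1$ responses.
Let $\bar x(q)$ be the average embedded response, and put
\[
X=\sum_qK_q\|\bar x(q)-\mu_f(q)\|^2 .
\]
Then $\EE X\le r+1$ and $X\ge T\|\bar x-\mu_f\|_w^2$.

Apply Lemma~\ref{lem:tail} to the individual centered embedded responses, with $\cH$ the subspace of tuples that are constant across the replicates of each query.
Here $W_\lambda=\lambda^2X/4$, so $\ln\EE e^{X/8}\le(r+1)/4$.
Thus $X\le2(r+1)+8\ln(1/\delta)$ with probability at least $1-\delta$.
For $T>(8(r+1)+32\ln(1/\delta))/\Gamma$ this gives $\|\bar x-\mu_f\|_w<\sqrt\Gamma/2$.
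The nearest model is then at $d_w$-distance less than $\sqrt\Gamma$ from $f$ and has the correct label.

\emph{Lower bound.}
Let $N=\lfloor1/(2\Delta^2)\rfloor\ge1/(4\Delta^2)$, let $s=\lfloor rN/2\rfloor$, and let $p>rN$ be prime.
The models are the polynomials $f$ over $\Fp$ of degree at most $s$ with $f(0)\in\{0,1\}$, labeled by $f(0)$.
Split $\{1,\dots,rN\}$ into $r$ groups of size $N$, and let $\Pi$ be uniform on $r$ queries.
Query $j$ returns $(z,f(z))$ for $z$ uniform in group $j$.
Embed distinct responses as orthogonal vectors of length $1/\sqrt2$.

The matrix $E$ has $r$ rows, so it has an exact nonnegative factorization of rank $r$.
Distinct models differ at no fewer than $rN-s\ge rN/2$ points, so $d_\Pi^2\ge(rN/2)/(rN^2)\ge\Delta^2$.
For uniform $f$, the values at any $s$ distinct nonzero points are jointly uniform and independent of $f(0)$.
During the first $s$ responses, each value at a new point is therefore uniform given the label and the past, however the queries are chosen.
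The transcript is independent of the label.
Any integer budget of at most $r/(8\Delta^2)\le rN/2$ is at most $s$.
\end{proof}

\subsection{The threshold for replicates (Corollary \ref{cor:replicates})}
\begin{proof}
(a) For $C_1$ large enough, the hypotheses imply $\Delta^2\ge C_0(\eta+\sqrt{\eta/K})$, and Theorem~\ref{thm:nearest} gives the upper bound.
For the lower bound, use the construction in Appendix~\ref{app:select} with $N=1$, so that the responses are deterministic.
Give each of its $r$ queries probability $2\Delta^2/r$, and put the remaining probability on one query with a constant response.
The rank is at most $r$ and the squared margin is at least $\Delta^2$.
If $m\le r/(16\Delta^2)$, the expected number of informative draws is at most $r/8$.
With probability at least $3/4$ there are at most $\lfloor r/2\rfloor$ of them, and the responses are then independent of the label.
Every classifier thus has risk at least $3/8$.

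(b) Take $\kappa=\lceil\Delta^2/\eta\rceil\le2\Delta^2/\eta$, assuming as we may that $C_1\ge1$.
Then $8\kappa^2K\eta\le32K\Delta^4/\eta\le1/2$, and so $2\kappa\eta(1-8\kappa^2K\eta)\ge\kappa\eta\ge\Delta^2$.
Theorem~\ref{thm:lower} now applies for every $m$.
\end{proof}

\end{document}
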